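# Convergence rates of nearest neighbor interpolation with adaptive nodes for Bayesian prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian predictions are studied in which the likelihood is replaced by the nearest neighbor interpolant of all its $N$ evaluations, as in the adaptive quadrature method of van den Bos, Sanderse and Bierbooms. The parameters lie in $[0,1]^d$. The prior and the likelihood are strictly positive, and they and the predicted quantity have $r\ge3$ continuous derivatives. For nodes fixed in advance, the best worst-case error is of order $N^{-2/d}$. It is proved that adaptive nodes break this barrier without any change to the interpolant. If the critical points of the likelihood are interior and non-degenerate, two rounds of evaluations give the rate $N^{-r/d}$, which no deterministic method can improve. Without that assumption, the optimal rate of deterministic adaptive nodes for $d=1$ is exactly $N^{-4r/(r+2)}$, so the order stays below four. For $d\ge2$ the order is at least $r/(10d)$ and does not saturate. The nodes come from a fixed point theorem, and no efficient algorithm is claimed. An example also shows that the error bound stated for the original method does not hold.

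## 1 Introduction

A Bayesian prediction is an integral with respect to a posterior, each evaluation of which may require an expensive simulation. Van den Bos, Sanderse and Bierbooms [1] compute such integrals by alternating two steps. All available values of the likelihood are extended to the parameter space by nearest neighbor interpolation. A nested quadrature rule with non-negative weights [2] is then built for the resulting approximate posterior.

The second step converges at a rate set by the smoothness of the integrand, and positive rules are well understood (see [3] for recent results). The first step is the bottleneck. In their conclusions, the authors of [1] observe that it makes no use of smoothness. They propose to look for a better interpolant, subject to the difficulty that it must remain a distribution.

Existing estimates support that view. For adaptive nearest neighbor quadrature, Llorente et al. [4] give a bound of first order in the fill distance. Voronoi cubature is known to be of second order for centroidal nodes [5, 6]. For independent random nodes, the bias of nearest neighbor averages is of order $N^{-2/d}$, by results of Abadie and Imbens [7] and Viel, Truquet and Yamane [8]. Used as a Monte Carlo control variate, the interpolant gives the rate $N^{-1/2-1/d}$ [9]. None of these rates improves beyond two derivatives, in agreement with Korovkin's second-order barrier for positive linear operators [10].

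The goal of this article is to determine how accurate the method can become if the interpolant is kept and only the nodes are chosen differently. Every evaluated point must enter the interpolant. The domain is $[0,1]^d$, the prior and the likelihood are strictly positive, and all functions are of class $C^r$ with $r\ge3$. The following worst-case rates are obtained for deterministic choices of $N$ nodes.

| Nodes | Likelihoods | Best error of the predictions |
|---|---|---|
| fixed in advance | all | $\asymp N^{-2/d}$ (Theorem 1) |
| adaptive | interior, non-degenerate critical points | $\asymp N^{-r/d}$ (Theorem 2) |
| adaptive | all, $d\ge2$ | $O(N^{-r/(10d)})$ (Theorem 3) |
| adaptive | all, $d=1$ | $\asymp N^{-4r/(r+2)}$ (Theorem 4) |

The first line is elementary. The other three are the main results and appear to be new. The idea is that an empty region in the nodal set produces an error whose sign can be predicted. Such holes can therefore be arranged so that the errors cancel for all smooth predictions at once. The passage from one prediction to all of them uses a fixed point argument, a strategy borrowed from the work of Bondarenko, Radchenko and Viazovska on spherical designs [11].

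Section 2 fixes the setting and derives an identity for the error. The nodes are constructed in Section 3 and their accuracy is analyzed in Section 4. Section 5 contains the examples that give the lower bounds for adaptive nodes, and conclusions are drawn in Section 6.

## 2 Preliminaries

### 2.1 Bayesian prediction

Let $\Omega=[0,1]^d$, and fix an integer $r\ge3$ and a number $\Lambda>1$. The norm $\|f\|_{C^r}$ is the largest supremum norm of a partial derivative of order at most $r$. The prior $q\in C^r(\Omega)$ is a strictly positive probability density, and the likelihood belongs to

$$\mathcal F=\{L\in C^r(\Omega): L\ge1,\ \|L\|_{C^r}\le\Lambda\}.$$

After scaling, every strictly positive $C^r$ likelihood lies in such a class.

For $\beta>0$, the non-degenerate class $\mathcal F_\beta$ consists of those $L\in\mathcal F$ with

$$|\nabla L|+\sigma_{\min}(\nabla^2L)\ge\beta\ \text{ on }\Omega,\qquad |\nabla L|\ge\beta\ \text{ on }\partial\Omega,$$

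where $\sigma_{\min}$ is the smallest singular value. A positive $C^r$ likelihood whose critical points are interior and non-degenerate is, after scaling, an interior point of $\mathcal F_\beta$ for suitable $\Lambda$ and $\beta$.

The prediction of a quantity $f$ is $\mathcal I^Lf=\int fLq\big/\int Lq$. For a finite nonempty set $X\subset\Omega$, let $\pi_X(x)$ be the node nearest to $x$, which is unique almost everywhere. Put

$$L_X=L\circ\pi_X,\qquad v(x)=x-\pi_X(x),\qquad h_X=\max_\Omega|v|.$$

The approximate posterior of [1] is proportional to $L_Xq$. Its error is measured by

$$E(X,L)=\sup_{\|f\|_{C^r}\le1}|\mathcal I^{L_X}f-\mathcal I^Lf|.$$

An *adaptive design* is a deterministic procedure that evaluates $L$ at no more than $N$ points, each of which may depend on the earlier values. The set of all these points is $X(L)$. For $\mathcal G\subset\mathcal F$, define

$$e_N(\mathcal G)=\inf_{\text{designs}}\ \sup_{L\in\mathcal G}E(X(L),L).$$

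Constants $c,C>0$ may change from line to line. They depend only on $d,r,\Lambda,q$ and the class under consideration. For a symmetric matrix, $|A|$ is the operator norm, $A[y]=y^{\mathsf T}Ay$, and $A=A_+-A_-$ is the decomposition into positive and negative parts.

### 2.2 Quadrature rules

Let $\Phi_D$ be spanned by the first $D+1$ monomials in graded order. The method of [1] starts from one node. Iteration $i$ adds at most $D_i+1$ nodes to $X_{i-1}$. The enlarged set $X_i$ carries a rule $\mathcal A_i$ with non-negative weights that agrees with $\mathcal I^{L_{X_{i-1}}}$ on $\Phi_{D_i}$. As in [1, Section 4.2], the error from computing moments by sampling is neglected, since reducing it requires no model evaluations.

Positivity and Jackson's theorem on the cube [12] give

$$|\mathcal A_if-\mathcal I^{L_{X_{i-1}}}f|\le2\inf_{\varphi\in\Phi_{D_i}}\|f-\varphi\|_\infty\le CD_i^{-r/d}\|f\|_{C^r}.\tag{1}$$

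Hence one iteration with $D_i=N$ turns any set $X$ of $N$ nodes into a rule with at most $2N+1$ nodes and error at most $E(X,L)+CN^{-r/d}$. It therefore suffices to study $E$.

Positivity also bounds the fill distance, by a standard localization argument (compare [13] for the sphere):

$$h_{X_i}\le CD_i^{-1/d}.\tag{2}$$

To see this, let $k$ be odd. The polynomial $p(t)=\sin(k\arcsin t)/(kt)$ satisfies $|p(t)|\le\min(1,1/(k|t|))$ on $[-1,1]$, and $p(t)\ge2/\pi$ for $|t|\le1/k$. For $y\in\Omega$ put $\varphi(x)=\prod_jp(x_j-y_j)^4$. If $\mathcal A_i$ is exact up to degree $4dk$, then

$$\mathcal A_i\varphi\ge ck^{-d},\qquad \mathcal A_i(|x-y|^2\varphi)\le Ck^{-d-2}.$$

So some node lies within $C/k$ of $y$, which proves (2).

### 2.3 The interpolation error

Define the bilinear form $B_X(w,L)=\int_\Omega w\,(L_X-L)$. With $w=(f-\mathcal I^Lf)q$ it holds that $\int wL=0$, and therefore

$$\mathcal I^{L_X}f-\mathcal I^Lf=\frac{B_X(w,L)}{\int qL_X},\qquad 1\le\int qL_X\le\Lambda.\tag{3}$$

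Let $w\in C^1$, and let $L$ have a Lipschitz Hessian $H$. Taylor's formula gives

$$L_X-L=-\nabla L\cdot v+\tfrac12H[v]+\tfrac12R.$$

Here $|R(x)|$ is at most $C|v|^3$ times the Lipschitz constant of $H$ on the segment from $x$ to $\pi_X(x)$. The field $v$ is the gradient of the Lipschitz function $\frac12\operatorname{dist}(x,X)^2$, so the first-order term can be integrated by parts. The result is

$$2B_X(w,L)=\int_\Omega A[v]+\int_{\partial\Omega}b\,|v|^2+\int_\Omega wR,\tag{4}$$

where, with $n$ the outward normal,

$$A=\nabla\cdot(w\nabla L)\,\mathrm{Id}+wH,\qquad b=-w\,\partial_nL.\tag{5}$$

The coefficients $A$ and $b$ do not depend on the nodes.

## 3 Bayesian predictions with adaptively placed nodes

### 3.1 Constructing an adaptive design

The designs have two rounds. The first learns the likelihood. The second adds nodes whose only purpose is to shape the Voronoi cells.

Divide $\Omega$ into closed cubes $I$ of side $h$, called *cells*, where $1/h$ is a large integer. Let $\mathcal S_h$ consist of the $C^2$ functions that are polynomials of degree at most $r+2$ in each variable on each cell. The values of $f\in C^r$ at the cell centers determine a spline $\tilde f\in\mathcal S_h$ with

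$$\|D^j(f-\tilde f)\|_\infty\le Ch^{r-j}\|f\|_{C^r},\qquad 0\le j\le3.\tag{6}$$

For example, take tensor Lagrange interpolants on blocks of $r^d$ nearby centers, and blend them with the partition of unity formed by the tensor cubic B-splines.

The first round evaluates $L$ at the centers and forms $S=\tilde L$. The second round is selected by the following lemma, in which $W=\{w\in\mathcal S_h:\|w\|_{C^1}\le1\}$.

**Lemma 1.** *Let $w\mapsto X(w)$ be a continuous map from $W$ to $\Omega^N$ that depends on $L$ only through $S$. Suppose that each $X(w)$ contains the cell centers and that*

$$B_{X(w)}(w,S)\ge-Ch^r\quad\text{for all }w\in W.\tag{7}$$

*Then one of these nodal sets, determined by $S$, satisfies $E(X,L)\le C'h^r$.*

*Proof.* Give $\mathcal S_h$ an inner product, and let $g(w)\in\mathcal S_h$ represent the functional $B_{X(w)}(\cdot,S)$. The map $g$ is continuous by dominated convergence, because nearest points are unique almost everywhere.

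By Brouwer's theorem, $w\mapsto\operatorname{proj}_W(w-g(w))$ has a fixed point $w^*$. It solves the variational inequality $\langle g(w^*),w-w^*\rangle\ge0$ on $W$, as in [14]. For $X=X(w^*)$ and every $w\in W$ this gives

$$B_X(w,S)\ge B_X(w^*,S)\ge-Ch^r.$$

Since $W=-W$, it follows that $|B_X(w,S)|\le Ch^r$ on $W$.

Finally, $|B_X(w,L)|\le2\|w\|_\infty\|L\|_\infty$ for all bounded $w$ and $L$. By (6), therefore, $|B_X(w,L)|\le Ch^r\|w\|_{C^r}$ for every $w\in C^r$. Now apply (3). ∎

It remains to make the error almost non-negative for one known test function. In the rest of this section and in Sections 4.2–4.4, the quantities $A$, $b$, $H$ and $R$ are formed from $w\in W$ and the spline $S$.

Write $\|\cdot\|_I$ for the supremum norm on $I$, and put $\theta_I=\|\nabla S\|_I$. Scaling and compactness show that polynomials $p$ and $\bar p$ of bounded degree satisfy

$$\|p\|_I+h\|\nabla p\|_I\le Ch^{-d}\int_I|p|,\qquad\|p\|_I\|\bar p\|_I\le C\|p\bar p\|_I.\tag{8}$$

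Here $p$ may be vector or matrix valued, and the analogous bounds hold on the facets of $I$. Using $|\nabla S|^a\ge\theta_I^{a-4}|\nabla S|^4$ when $\theta_I>0$, one obtains

$$\theta_I^a\int_I|p|\le C\int_I|\nabla S|^a|p|,\qquad 0<a\le4.\tag{9}$$

### 3.2 Holes in a fine grid

Inside a thin disk without nodes, $v$ is almost parallel to the axis $\xi$ of the disk. By (4), the disk contributes to the error with the sign of $A[\xi]$. The possible gain in a cell and the size of the competing terms are measured by

$$P_I=\int_I|A_+|+\int_{I\cap\partial\Omega}b_+,\qquad T_I=\int_I|A|+\int_{I\cap\partial\Omega}|b|+h\|D^3S\|_I\int_I|w|.$$

**Lemma 2.** *For each cell choose $t_I\le t_0(d)$ such that $1/t_I$ is an even integer. There is a continuous map $w\mapsto X(w)$ on $W$, with at most $C\sum_It_I^{-4d}$ nodes including the cell centers, such that*

$$B_{X(w)}(w,S)\ge h^2\sum_It_I^5\,(cP_I-Ct_IT_I)-Ch^r.\tag{10}$$

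*Proof.* Fix a cell $I$ and write $t=t_I$, $\ell=th$ and $\eta=t^3\ell$.

*Construction.* Divide $I$ into subcubes $Q$ of side $\ell$. In each $Q$ fix $d$ interior *sites*, and one further site on each facet of $Q$ that lies in $\partial\Omega$. For a suitable $\gamma=\gamma(d)>0$, this can be done so that the balls of radius $3\gamma\ell$ about the sites are disjoint, and each meets no facet of $Q$ other than one containing its site.

The *base nodes* of $I$ form the closed tensor grid of spacing $\eta$, with any sites deleted. They include the center of $I$, which is a vertex of the subcubes.

A *hole* with site $z$, unit axis $\xi$ and size $s\in[0,1]$ is the open cylinder

$$U=\{x:\ |(x-z)\cdot\xi|<s\gamma t\ell,\ \ |(x-z)^\perp|<s\gamma\ell\},$$

where $\perp$ denotes the component orthogonal to $\xi$. At boundary sites, $\xi=n$. Each base node in $U$ is moved to $\partial U$ along the ray from $z$. The nodes stay in $\Omega$ and depend continuously on $(s,\xi)$. For sufficiently small $s$ none of them moves, whatever the axis.

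*Estimates for $v$.* Every point of $I$ is within $C_0\eta$ of a base node. A point outside a hole but close to it can be shifted by $C_0\eta$, axially or radially, to a point of $Q$ at distance at least $C_0\eta$ from all holes. The base node nearest to that point has not moved. Hence $|v|\le C\eta$ outside the holes.

For $x\in U\cap\Omega$, let $\delta$ be the distance to the nearer flat end of $U$. Then $|v|\le\delta+C\eta\le Ct\ell$. Apart from a rim of volume at most $Ct^2\ell^d$, the point $x$ is farther than $|v|$ from the curved side of $U$. Since $U$ contains no node, this forces $|v\cdot\xi|\ge\delta$, and so

$$|v^\perp|^2\le(\delta+C\eta)^2-\delta^2\le Ct^4\ell^2.$$

Moreover, $|v|\ge s\gamma t\ell/2$ on the concentric cylinder of half the size. An interior hole has volume at most $Ct\ell^d$, so it satisfies

$$cs^{d+2}t^3\ell^{d+2}\le\int_U|v|^2\le Ct^3\ell^{d+2},\qquad\int_U|v||v^\perp|\le Ct^4\ell^{d+2}.\tag{11}$$

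*Choice of the holes.* Let $A_Q$ be the value of $A$ at the center of $Q$. Put $a_Q=|(A_Q)_+|$, and let $y_1,\dots,y_d$ be the columns of $(A_Q)_+$. The $j$-th interior hole has

$$\xi_j=\frac{y_j}{|y_j|},\qquad s_j=\frac{|y_j|}{a_Q+h^r},$$

and is absent if $y_j=0$. On a boundary facet $Q'$, take $s=\min(1,h^{-r}(\min_{Q'}b)_+)$. The resulting nodes are continuous in $w$.

The numbers $A_Q[y_j]$ are non-negative and sum to $\operatorname{tr}((A_Q)_+^3)\ge a_Q^3$. Also $|y_j|\le a_Q$ and $A_Q[y_j]\le a_Q|y_j|^2$. So if $a_Q\ge h^r$, some $j$ has $s_j\ge1/(2\sqrt d)$ and $A_Q[\xi_j]\ge a_Q/d$.

*The volume term.* By (8), $|A-A_Q|\le Ct\|A\|_I$ on $Q$. Furthermore,

$$\big|A_Q[v]-|v|^2A_Q[\xi]\big|\le C|A_Q||v||v^\perp|.$$

By (11), the interior holes of $Q$ therefore contribute at least

$$ct^3\ell^{d+2}(a_Q-h^r)-Ct^4\ell^{d+2}\|A\|_I$$

to $\int A[v]$.

There are at most $Ct^{1-d}$ boundary holes in $I$. The integral of $|v|^2$ over these holes and over the part of $I$ outside all holes is at most $Ct^4\ell^2h^d$. Since $\sum_Q\ell^da_Q\ge\int_I|A_+|-Cth^d\|A\|_I$, inequality (8) yields

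$$\int_IA[v]\ge t^3\ell^2\Big(c\int_I|A_+|-Ct\int_I|A|-Ch^{r+d}\Big).$$

*The boundary term.* A hole is present on $Q'$ only if $b>0$ throughout $Q'$. Its contribution to $\int b|v|^2$ is at least $ct^2\ell^{d+1}(\min_{Q'}b-h^r)_+$. Elsewhere on the boundary, $|v|\le C\eta$. Using $t^2\ge t^3$ and (8) on the facets, one finds for each boundary cell

$$\int_{I\cap\partial\Omega}b|v|^2\ge t^3\ell^2\Big(c\int_{I\cap\partial\Omega}b_+-Ct\int_{I\cap\partial\Omega}|b|-Ch^{r+d-1}\Big).$$

*The remainder.* The node nearest to $x\in I$ lies in $I$. Since $|v|<h$, it suffices to rule out a node $y\notin I$ of an adjacent cell $I'$, with parameters $t',\ell',\eta'$. Its projection $y'$ onto $I$ lies in $I\cap I'$ and satisfies

$$|x-y|^2\ge|x-y'|^2+|y-y'|^2.$$

If $y$ has not moved, then $y'$ is a closer node. If $y$ has moved, then $|y-y'|\ge\gamma\ell'$. In that case some node in $I\cap I'$ has squared distance at most $|x-y'|^2+Ch\eta'$ from $x$. This node is closer for small $t_0$, because $h\eta'=t'^2\ell'^2$.

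Thus $|R|\le C\|D^3S\|_I|v|^3$ on $I$. Since $\int_I|v|^3\le Ct^4\ell^3h^d$, it follows that $|\int_IwR|\le Ct^4\ell^2T_I$. Inserting the three estimates in (4), with $t^3\ell^2=t^5h^2$, gives (10). ∎

## 4 Error analysis

Arbitrary nodes are treated first, as a benchmark. The adaptive rates then follow by bounding the quantities $T_I$ in terms of the $P_I$. In each case $h$ is finally taken as small as the budget $N$ permits. Small $N$ is covered by the trivial bound $E\le2$.

### 4.1 Arbitrary and fixed nodes

**Theorem 1.** *For every $X$ and every $L\in\mathcal F$ it holds that $E(X,L)\le Ch_X^2$. Conversely, if $\mathcal G\subset\mathcal F$ has nonempty interior in $C^r$, then every fixed set $X$ of at most $N$ nodes satisfies*

$$\sup_{L\in\mathcal G}E(X,L)\ge cN^{-2/d}.$$

*Proof.* The upper bound is immediate from (3) and (4).

For the lower bound, denote the supremum by $\varepsilon$ and take a nonconstant interior point $L_0$ of $\mathcal G$. Fix $\delta>0$ such that, for each $g\in\{0,x_1,\dots,x_d,|x|^2\}$, the function $L=L_0+\delta g$ is nonconstant and both $L$ and $L+\delta$ lie in $\mathcal G$.

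Note that $B_X(w,L+\delta)=B_X(w,L)$. By (3) with $f=w/q$, it holds that $|B_X(w,L)|\le C\varepsilon\|w\|_{C^r}$ whenever $w$ is orthogonal to $L$ or to $L+\delta$. These two functions are linearly independent, so every $w\in C^r$ is a sum of two such functions.

Subtracting the case $g=0$ gives $|B_X(w,g)|\le C_w\varepsilon$, with $C_w$ independent of $X$. Hence

$$\int|v|^2=B_X(1,|x|^2)-2\sum_jB_X(x_j,x_j)\le C\varepsilon.$$

The left-hand side is at least $cN^{-2/d}$, because $N$ balls of radius $cN^{-1/d}$ cover at most half of $\Omega$. ∎

### 4.2 Non-degenerate likelihoods

**Theorem 2.** *For every $d\ge1$ and $\beta>0$,*

$$e_N(\mathcal F_\beta)\le CN^{-r/d},$$

*and two rounds of evaluations suffice. If $\mathcal F_\beta$ has nonempty interior, then every deterministic method that uses $N$ values of $L$ has worst-case error at least $cN^{-r/d}$ on $\mathcal F_\beta$.*

The lower bound is proved in Section 5.1. The upper bound uses the following observation. For a vector field $V=wV_0$ with $V_0$ Lipschitz, write

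$$\|V\|_*=\int_\Omega|\nabla\cdot V|+\int_{\partial\Omega}|V\cdot n|.$$

Almost everywhere, $|\nabla\cdot(|w|V_0)|=|\nabla\cdot V|$. The divergence theorem therefore gives, for every Lipschitz $\phi$,

$$\int_\Omega|w|\,V_0\cdot\nabla\phi\le\|\phi\|_\infty\|V\|_*.\tag{12}$$

*Proof of the upper bound.* Let $Z$ be the critical set of $L$, and put $\varrho(x)=\min(1,\operatorname{dist}(x,Z))$. The inverse function theorem, with the uniform bounds defining $\mathcal F_\beta$, shows that $Z$ has at most $C$ points and that $|\nabla L|\ge c\varrho$. In particular $\|\varrho\|_I\ge ch$. For small $h$, (6) then gives

$$\theta_I\ge c\|\varrho\|_I\ge ch,\qquad|\nabla S|\ge\beta/2\ \text{ on }\partial\Omega.\tag{13}$$

Put $\Gamma=\sum_I\theta_IP_I$ and $V=w|\nabla S|\nabla S$. Where $\nabla S\ne0$, let $\nu=\nabla S/|\nabla S|$. Then

$$\nabla\cdot V=|\nabla S|\,A[\nu],\qquad V\cdot n=-|\nabla S|\,b,$$

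and the divergence vanishes where $\nabla S=0$. By the divergence theorem, the positive and negative parts of these terms balance, so $\|V\|_*\le2\Gamma$.

Apply (12) to $\phi=\Psi(S)$, where $\Psi(0)=0$ and

$$\Psi'(y)=1+\sum_{z\in Z}\big(|y-L(z)|+h^2\big)^{-9/10}.$$

The function $\phi$ is bounded uniformly in $h$. For $x\in I$ and its nearest critical point $z$, it holds that $|S(x)-L(z)|+h^2\le C\theta_I^2$. Thus $\Psi'(S)\ge c\theta_I^{-9/5}$ on $I$, and by (13) this also holds if $Z$ is empty. With (9) it follows that

$$\sum_I\theta_I^{6/5}\int_I|w|\le C\int_\Omega|w||\nabla S|^3\Psi'(S)\le C\Gamma.$$

By (5), $|\nabla S||A|\le|\nabla\cdot V|+C|\nabla S||w|$. On the boundary, $|b|\le C|V\cdot n|$. Another application of (9) gives

$$\sum_I\theta_I^{6/5}T_I\le C\Gamma.$$

Now take $1/t_I=2K\lceil\theta_I^{-1/5}\rceil$, so that $t_I\asymp\theta_I^{1/5}/K$. The right-hand side of (10) is at least

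$$h^2K^{-5}(c-C/K)\Gamma-Ch^r.$$

Hence (7) holds for a large fixed integer $K$. By (13), the number of nodes is at most

$$C\sum_I\theta_I^{-4d/5}\le Ch^{-d}\int_\Omega\varrho^{-4d/5}\le Ch^{-d}.$$

Lemma 1 completes the proof. ∎

### 4.3 General multivariate likelihoods

The previous proof used only the gradient direction of $A$. For $d\ge2$ the directions tangent to the level sets are available as well, and they make it possible to treat arbitrary critical sets.

**Theorem 3.** *For $d\ge2$ it holds that $e_N(\mathcal F)\le CN^{-r/(10d)}$, and two rounds of evaluations suffice.*

This improves on Theorem 1 for $r>20$. The constant 10 is not claimed to be optimal.

*Proof.* It suffices to show that

$$\sum_IT_I\le Ch^{-9/4}\sum_IP_I+Ch^r.\tag{14}$$

Indeed, Lemma 2 with $1/t_I=2K\lceil h^{-9/4}\rceil$ and a large fixed $K$ then gives (7) with at most $Ch^{-10d}$ nodes.

*A divergence identity.* Put $\epsilon=1/(4r+4)$ and $\alpha=(d-1)/(d-\epsilon)\in(\frac12,1)$. Let $u=w|\nabla S|^{1+\epsilon}$. On the set $O=\{\nabla S\ne0\}$ define

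$$\kappa=\nabla\cdot\nu,\qquad M=\epsilon\,\nu\nu^{\mathsf T}+\frac{1-\epsilon}{d-1}(\mathrm{Id}-\nu\nu^{\mathsf T}).$$

The matrix $M$ has trace one, and its eigenvalues are at least $c$. The relations $\partial_\nu|\nabla S|=H[\nu]$ and $|\nabla S|\kappa=\operatorname{tr}H-H[\nu]$ give

$$|\nabla S|^\epsilon\operatorname{tr}(MA)=\partial_\nu u+u\kappa/\alpha.\tag{15}$$

Within a cell, $\partial_j\nu_j$ is a polynomial of bounded degree divided by $|\nabla S|^3$. On each segment in the $j$-th direction, the set $O$ therefore splits into boundedly many intervals on which $\nu_j$ is monotone. Since $|\nu_j|\le1$, this gives $\int_{I\cap O}|\kappa|\le Ch^{d-1}$, and so

$$\int_O|\kappa|\le C/h.\tag{16}$$

*A weighted estimate.* Put $\Gamma=\sum_IP_I+h^{r+3}$ and $\lambda=h\Gamma$. Let $F$ be the odd function with

$$F'(y)=\min\big(1,(\lambda/|y|)^{1-\alpha}\big).$$

Direct integration shows that $|F(y)-yF'(y)/\alpha|\le\lambda$. The function $F(y)/y$ is Lipschitz and satisfies $F'(y)\le F(y)/y\le1$.

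Consider the field $V=F(u)\nu=wV_0$, where $V_0=(F(u)/u)|\nabla S|^\epsilon\nabla S$ is Lipschitz. Its divergence vanishes almost everywhere outside $O$. With $m=F'(u)|\nabla S|^\epsilon$, identity (15) gives

$$|\nabla\cdot V-m\operatorname{tr}(MA)|\le\lambda|\kappa|\ \text{ on }O,\qquad V\cdot n=-\bar mb,\quad m\le\bar m\le C.$$

By (16) and the divergence theorem,

$$\Big|\int_Om\operatorname{tr}(MA)+\int_{\partial\Omega}\bar mb\Big|\le C\Gamma.$$

The contributions of $A_+$ and $b_+$ are at most $C\Gamma$, hence so are those of $A_-$ and $b_-$. Since $\operatorname{tr}(MA_-)\ge c|A_-|$, it follows that

$$\int_\Omega m|A|+\int_{\partial\Omega}m|b|+\|V\|_*\le C\Gamma.\tag{17}$$

*A lower bound for the weight.* Fix a cell with $\theta_I>0$. Let $\Psi$ increase linearly from 0 to 1 on the interval $S(I)$, whose length is at most $Ch\theta_I$, and let it be constant on either side. Then (12) with $\phi=\Psi(S)$ gives

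$$\int_I|F(u)||\nabla S|\le Ch\theta_I\Gamma.$$

By (8), the inequality $|w||\nabla S|^2\ge c\|w\|_I\theta_I^2$ holds on a subset of $I$ of volume at least $ch^d$. On this subset, $|\nabla S|\ge c\theta_I$ and $|u|\ge c\|u\|_I$. Therefore

$$F(c\|u\|_I)\le Ch^{1-d}\Gamma=Ch^{-d}\lambda.$$

For $y\ge\lambda$ one has $F(y)\ge\lambda(y/\lambda)^\alpha$. Hence $|u|\le C\lambda h^{-d/\alpha}$ on $I$, which is trivially true when $\theta_I=0$ as well. Consequently,

$$F'(u)\ge ch^{d(1-\epsilon)/(d-1)}\ge ch^2,$$

and (17) implies

$$\int_\Omega|\nabla S|^\epsilon|A|+\int_{\partial\Omega}|\nabla S|^\epsilon|b|\le Ch^{-2}\Gamma.$$

*Removal of the weight.* If $\theta_I\ge h^{r+1}$, then (9) gives $\int_I|A|\le Ch^{-1/4}\int_I|\nabla S|^\epsilon|A|$. On the remaining cells, $|A|\le Ch^r$ by (8). Likewise, $|b|\le h^{-1/4}|\nabla S|^\epsilon|b|+h^{r+1}$ pointwise. This proves (14) for the first two terms of $T_I$.

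For the third term, let $H^0$ be the traceless part of $H$. It satisfies $\nabla\cdot H^0=(1-1/d)\nabla\operatorname{tr}H$. As $d\ge2$, this implies $|D^3S|\le C|\nabla H^0|$. Moreover, $wH^0$ is the traceless part of $A$. So (8) gives

$$h\|D^3S\|_I\int_I|w|\le Ch^d\|H^0\|_I\|w\|_I\le C\int_I|A|,$$

and (14) follows. ∎

### 4.4 General univariate likelihoods

**Theorem 4.** *For $d=1$,*

$$cN^{-4r/(r+2)}\le e_N(\mathcal F)\le CN^{-4r/(r+2)}.$$

*The upper bound is attained with two rounds of evaluations.*

The exponent is the harmonic mean of the order $2$ of fixed nodes and the order $r$ of unrestricted methods. The construction uses gaps proportional to $|L'|^{1/2}$, so the nodes are densest where the likelihood is flattest. The lower bound is proved in Section 5.2.

*Proof of the upper bound.* Here $A=w'S'+2wS''$, and boundary integrals are sums over $\{0,1\}$. Put

$$\tau=h^{(r-2)/2},\qquad\omega=\max(|S'|,\tau),\qquad\omega_I=\|\omega\|_I,$$

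$$\Gamma=\tau^2+\int_\Omega\omega A_++\int_{\partial\Omega}\omega b_+.$$

The function $\Theta(y)=2\int_0^y\max(|z|,\tau)\,dz$ satisfies $|\Theta(S')-\omega S'|\le\tau^2$. Thus $Y=w\,\Theta(S')$ satisfies

$$|Y-w\omega S'|\le\tau^2,\qquad|Y'-\omega A|\le\tau^2.$$

Integrating $Y'$ shows that $|\int_\Omega\omega A+\int_{\partial\Omega}\omega b|\le3\tau^2$. The negative parts are therefore bounded by $C\Gamma$, and then so is $\|Y\|_\infty$. With (8) and (9), this gives

$$\sum_I\omega_I\int_I|A|+\int_{\partial\Omega}\omega|b|\le C\Gamma,\qquad\omega_I^2\|w\|_I\le C\Gamma.\tag{18}$$

Let $K$ be a large integer. Divide $I$ into $2K\lceil\omega_I^{-1/2}\rceil$ intervals $Q$ of length $\ell_I\asymp h\sqrt{\omega_I}/K$. The sites are the midpoints of these intervals, together with $0$ and $1$. The base nodes are the endpoints of the intervals other than $0$ and $1$, together with $O(1/\eta)$ points that avoid the sites and have fill distance at most $\eta=h\sqrt\tau/K^2$.

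Each hole is an open interval of radius $s\ell_I/8$, and nodes are moved out of it as in Lemma 2. At a midpoint take $s=\min(1,h^{-r}(\min_QA)_+)$. At $0$ and $1$ take $s=\min(1,h^{-r}b_+)$. Then $|v|\le2\eta$ outside the holes. Everywhere on $I$ it holds that $|v|\le\ell_I$, and the nearest node lies in $I$.

Write $\mu=h^2/K^2$, so that $\ell_I^2\asymp\mu\omega_I$. An interior hole contributes at least $c\ell_I^3(\min_QA-h^r)_+$ to (4). A boundary hole contributes at least $c\ell_I^2(b-h^r)_+$ to the boundary term. The oscillation of $A$ on $Q$ is at most $C\|A\|_I/K$. By (8) and (18), these gains total at least

$$c\mu(\Gamma-\tau^2)-C\mu\Gamma/K-Ch^r.$$

The three remaining contributions are bounded as follows.

1. Points outside the holes contribute at most $4\eta^2(\int_\Omega|A|+\int_{\partial\Omega}|b|)\le C\eta^2\Gamma/\tau=C\mu\Gamma/K^2$.

2. The volume integral over a boundary hole is at most $\ell_I^3\|A\|_I\le C\mu\Gamma/K$.

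3. By (8), $\|S'''\|_I\le C\min(1,\omega_Ih^{-2})\le C\sqrt{\omega_I}/h$. The remainder in (4) is therefore at most
$$C\sum_Ih\,\ell_I^3\|w\|_I\|S'''\|_I\le CK^{-3}h^3\sum_I\omega_I^2\|w\|_I\le C\mu\Gamma/K.$$

For a large fixed $K$ it follows that $B_{X(w)}(w,S)\ge-Ch^2\tau^2-Ch^r$. Since $h^2\tau^2=h^r$, this is (7). The number of nodes is at most $C/(h\sqrt\tau)=Ch^{-(r+2)/4}$, and Lemma 1 gives the stated rate. ∎

## 5 Analytical test cases

Two families of likelihoods yield the remaining lower bounds. The first limits every deterministic method, and the second is specific to nearest neighbor interpolation.

### 5.1 Hidden bumps

This is the classical argument of Bakhvalov (see [15]), adapted to a normalized integral. Fix $f_0\ge0$ with $\|f_0\|_{C^r}=1$ and support in $\{x_1>\frac12\}$. Let $g\ge0$ be supported in $\{x_1\le\frac12\}$, with $L$ and $L+g$ both in the class considered. Then

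$$\mathcal I^Lf_0-\mathcal I^{L+g}f_0=\mathcal I^Lf_0\,\frac{\int qg}{\int q(L+g)}\ge c\int g.$$

Suppose that $g$ vanishes at all points where a deterministic method evaluates $L$. The method then returns the same answer for both likelihoods, so its worst-case error $\varepsilon$ satisfies

$$\int g\le C\varepsilon.\tag{19}$$

The same holds with the two halves of $\Omega$ exchanged.

For Theorem 2, let $L$ be an interior point of $\mathcal F_\beta$. Among $2N$ disjoint cubes of side $cN^{-1/d}$ in one half of $\Omega$, at least $N$ contain no evaluation point. A smooth bump of height $cN^{-r/d}$ in each of these gives an admissible $g$ with $\int g\ge cN^{-r/d}$. This completes the proof of Theorem 2. ∎

For $d=1$ a finer statement is needed. Suppose that $\mathcal F$ contains the $C^r$ ball of radius $(\Lambda-1)/4$ about $L$, and let $X=X(L)$. The points of $X\cup\{\frac12\}$ cut $\Omega$ into intervals $J$. Place a bump of height $c|J|^r$ on each of them, and apply (19) to one half at a time. This gives $\sum_J|J|^{r+1}\le C\varepsilon$. Merging the two intervals at $\frac12$ changes only the constant, so $\int|v|^r\le C\varepsilon$. With Hölder's inequality,

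$$h_X^{r+1}\le C\varepsilon,\qquad\int v^2\le C_2\,\varepsilon^{2/r}.\tag{20}$$

### 5.2 A likelihood with a plateau

Let $d=1$, $k=r+1$ and $0<\tau\le1$. The likelihood constructed here has slope of order one near both ends and of order $\tau$ in the middle.

Fix a smooth $\zeta:[0,1]\to[-1,1]$ that equals $-1$ on $J_0=[0.45,0.55]$ and $1$ outside $[0.4,0.6]$. Define

$$a_\pm=\zeta_\pm^k+\sqrt\tau,\qquad p=\sqrt\tau\,\frac{a_+}{a_-}.$$

Then $p\le\tau$ on $J_0$, and $p=1+\sqrt\tau$ outside $[0.4,0.6]$.

For $1\le j\le r$ it holds that $|a_\pm^{(j)}|\le C\zeta_\pm^{k-j}\le Ca_\pm\tau^{-j/(2k)}$, and hence

$$|p^{(j)}|\le Cp\,\tau^{-j/(2k)}.\tag{21}$$

Where $\zeta\le0$ one has $p\le\sqrt\tau$, and where $\zeta>0$ one has $p=a_+$. Thus $\|p\|_{C^r}\le C$, uniformly in $\tau$. Replacing $\zeta$ by $-\zeta$ shows that $\|\tau/p\|_{C^r}\le C$ as well.

The likelihood is

$$L(x)=\frac{1+\Lambda}2+\delta\int_0^xp.$$

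The constant $\delta>0$ is independent of $\tau$, and is chosen such that the second term has $C^r$ norm at most $(\Lambda-1)/4$. Then (20) applies to $L$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0.3,0.7]$ and supported in $(0,1)$. Put

$$w=(x-x_0)\,\chi\,(\tau/p)^2,$$

where $x_0\in[0,1]$ is the weighted mean that makes $\int wL=0$. Then $\|w\|_{C^r}\le C$ and $b=0$, and (5) becomes

$$A=\delta\,\frac{(wp^2)'}p=\delta\tau^2\,\frac{((x-x_0)\chi)'}p.$$

On $[0.3,0.7]$ this equals $\delta\tau^2/p$, which is at least $\delta\tau$ on $J_0$. Elsewhere, $|A|\le C\tau^2$.

Suppose that $X$ has at most $N$ nodes and that $h_X\le c_0\tau^{1/k}$. By (21), $p$ varies by a bounded factor between $x$ and $\pi_X(x)$. For small $c_0$ it follows that

$$|wR|\le C\,\frac{\tau^2}p\,\tau^{-1/k}|v|^3\le\frac{\delta\tau^2}{2p}\,v^2.$$

Also $\int_{J_0}v^2\ge cN^{-2}$. Take $f=cw/q$, with $c$ independent of $\tau$ and small enough that $\|f\|_{C^r}\le1$. Then (3) and (4) give

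$$\mathcal I^{L_X}f-\mathcal I^Lf\ \ge\ c_1\tau N^{-2}-C_1\tau^2\int v^2.\tag{22}$$

The error made on the plateau can thus be cancelled only by leaving large gaps, and large gaps can hide bumps.

*Proof of the lower bound in Theorem 4.* Put $c_3=c_1^2/(8C_1C_2)$, and define $h$ by $h^{r+2}=c_3N^{-4}$. Suppose that some design has worst-case error at most $\varepsilon=h^r$ on $\mathcal F$. Apply it to the likelihood above with

$$\tau=\frac{c_1}{2C_1C_2N^2h^2}.$$

As $N\to\infty$, both $\tau$ and $\varepsilon/\tau=CN^{-2}$ tend to zero. For large $N$, the first part of (20) therefore gives $h_X\le c_0\tau^{1/k}$. Inserting the second part in (22) gives

$$h^r\ge\frac{c_1\tau}{2N^2}=\frac{2c_3}{N^4h^2}=2h^r,$$

a contradiction. Hence $e_N(\mathcal F)\ge cN^{-4r/(r+2)}$ for large $N$. Since $e_N$ is non-increasing, the bound holds for all $N$ after reducing $c$. ∎

### 5.3 The original adaptive rule

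The same example determines the univariate rate of the method of [1] with exponentially growing exactness. In that variant, $X_i$ has at most $4D_i$ nodes.

**Corollary 5.** *Consider the method of Section 2.2 with $D_i=2^i$ and exact moments. For all $d$, all $L\in\mathcal F$ and all $f\in C^r$,*

$$|\mathcal A_if-\mathcal I^Lf|\le CD_i^{-2/d}\|f\|_{C^r}.$$

*For $d=1$ there exist one $L\in\mathcal F$ and one $f\in C^r$ such that $|\mathcal A_if-\mathcal I^Lf|\ge cD_i^{-2}$ for all large $i$, however the rules are selected.*

*Proof.* The upper bound follows from (1), (2) and Theorem 1.

For the lower bound, put $X=X_{i-1}$ and $N=4D_i$. By (2), $h_X\le C_3/N$ uniformly on $\mathcal F$. Fix $\tau=\min(1,c_1/(2C_1C_3^2))$ in Section 5.2. For large $i$, inequality (22) applies and gives an interpolation error of at least $c_1\tau/(2N^2)$. The quadrature error (1) is $O(N^{-r})$ with $r\ge3$, so it cannot cancel this. ∎

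In [1, Section 4.2] it is stated that the total error is eventually at most $2(1+\varepsilon)\inf_{\varphi\in\Phi_{D_i}}\|f-\varphi\|_\infty$. For the example above, that would be $O(D_i^{-r})$, so the statement does not hold. Its derivation assumes that multiplying $f$ by a density ratio close to one changes the best approximation error by a factor close to one. In general only an additive estimate is available. The convergence of the method in the present setting is unaffected.

## 6 Conclusions

For strictly positive $C^r$ priors and likelihoods on the cube, the second-order barrier of nearest neighbor prediction is caused by the choice of nodes. Adaptive nodes attain the optimal deterministic order $r/d$ when the critical points are interior and non-degenerate. For general likelihoods, the interpolant imposes a barrier of its own in one dimension, at the exact order $4r/(r+2)$. In higher dimensions the order grows without bound with $r$. In particular, for $r\ge80$ the worst-case rate of a univariate problem improves when an unused second parameter is added.

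Two questions remain open. The exact order on $\mathcal F$ for $d\ge2$ is only known to lie between $\max(2,r/10)/d$ and $r/d$. Moreover, only model evaluations have been counted, and the constants depend on the dimension and on the concentration of the likelihood. Whether comparable nodes can be computed efficiently is not settled here.
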